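# Kernel machines with wrong propensity weights: sharp limits on truncation

Claude

*Autonomous unpublished manuscript*

**Abstract:** When responses are missing at random, the weighted-complete-case kernel machine of Liu and Goldberg (2020) divides each observed loss by an estimated propensity score, truncated from below at a level $1/\kappa_n$. We determine how large $\kappa_n$ may be when this estimate is wrong. We work with the quadratic loss, a fixed kernel, a true propensity bounded away from zero, $\kappa_n=O(\sqrt n)$, and regularization that vanishes more slowly than $n^{-1/2}$. For every universal kernel on a cube, wrong weights preserve universal consistency if $\kappa_n$ is bounded and can destroy it whenever $\kappa_n\to\infty$. Our main results concern the Gaussian kernel on an interval, with a design density bounded above and below, polynomially decaying regularization, and a smooth increasing working model that crosses zero. For polylogarithmic $\kappa_n$ and noninteger $s$, the machine is consistent for all $s$-Hölder regression functions if and only if $\kappa_n=o\{(\log n/\log\log n)^{2s}\}$. For $\kappa_n\asymp n^d$ with $d>0$, it computes the analytic continuation of the regression function from the truncated region. It converges inside a Bernstein ellipse and, along a subsequence, diverges outside it at a rate that we identify. In contrast, the doubly-robust machine with a root-$n$ consistent outcome model tolerates arbitrary wrong weights, for suitable regularization, exactly when $\kappa_n=o(\sqrt n)$.

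**Keywords and phrases:** Kernel machines, missing responses, misspecified propensity score, truncation, lower bound, Runge phenomenon.

## 1. Introduction

We study what a wrong model for the missing mechanism does to a kernel machine. As a motivating example, consider a survey in which every unit responds with probability at least 0.1. The analyst fits a linear probability model to the response indicators, and the fitted line is negative on part of the covariate range. The fitted values are therefore truncated at a small positive level, and their reciprocals are used as weights. Does the resulting kernel machine still learn the regression function?

The question comes from Liu and Goldberg (2020), who introduced a weighted-complete-case kernel machine and a doubly-robust kernel machine. Their Assumption 4.1 permits truncation at a level $n^{-d}$ with $0\le d<1/2$. They prove universal consistency of the first machine when the propensity score is estimated at the parametric rate, and they motivate the second by the possibility that this estimate is wrong. Their bounds do not decide whether the first machine then fails.

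Work on importance weighting suggests that it should not. In correctly specified parametric models, weights do not change the limit of the fit (Shimodaira, 2000). For kernel ridge regression with a fixed weight function, Gogolashvili et al. (2023) identified the limit as a projection, which does not depend on the weights in the well-specified case. Ma et al. (2023) showed that weights can be omitted when the density ratio is bounded and the regression function lies in the kernel space. Upper bounds for unbounded ratios, known or estimated, were obtained by Liu and Guo (2025) and Liu et al. (2026). On the negative side, Kang and Schafer (2007) documented the damage that extreme misspecified weights do to estimates of a mean. Amortila et al. (2024) showed that least squares over a suitably constructed class amplifies misspecification by the density ratio. These results do not determine how large wrong weights may be for a given universal kernel.

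Our analysis draws on approximation theory. Gaussian kernels have superexponentially decaying eigenvalues (Widom, 1964), give logarithmic approximation rates under finite smoothness (Smale and Zhou, 2003), and are related to orthogonal polynomials (Barthelmé and Usevich, 2021). The closest precedents for our divergence theorem are the Runge phenomenon for Gaussian interpolation (Platte and Driscoll, 2005) and least-squares extrapolation in Bernstein ellipses (Demanet and Townsend, 2019). The closest precedent for our Hölder lower bound is the use of Szegő's theory to obtain necessary conditions for mean convergence of orthogonal polynomial expansions (Máté et al., 1986). Here the weight changes with the sample size and the fit is regularized.

We give three results for the quadratic loss, under the tuning conditions of Section 3.1. Let $\kappa_n$ be the largest permitted weight.

First, take any universal kernel on a cube, and suppose that $\kappa_n\to\infty$ and that the propensity estimate has mean squared error at most $\Delta_n$. Then universal consistency is guaranteed if and only if $\kappa_n\Delta_n\to0$. The counterexample uses a discontinuous regression function.

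Second, take the Gaussian kernel of fixed width on an interval, a design density bounded above and below, and a working model like that of the survey. For polylogarithmic $\kappa_n$ and noninteger $s$, the worst-case excess risk over $s$-Hölder functions has the exact order $\kappa_n(\log\log n/\log n)^{2s}$. Thus smoothness buys only polylogarithmic tolerance.

Third, in the same setting with $\kappa_n\asymp n^d$, we describe the behavior of the machine for each individual regression function. For every $d>0$, consistency forces that function to be analytic. Even $1/(x+2)$ on $[-1,1]$ can give unbounded risk.

Section 2 sets out the notation. Section 3 states the results and compares them with the Laplace kernel and with the doubly-robust machine. Section 4 returns to the survey example, and Section 5 discusses the limits of the analysis. The proofs are in Appendix A.

## 2. Preliminaries

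Let $X\in\mathcal X=[-1,1]^\ell$ be the covariate, $Y\in[-1,1]$ the response, and $R$ the indicator that $Y$ is observed. We observe $n$ independent copies of $(R,X,RY)$. Write $\pi^0(x)=\mathrm P(R=1\mid X=x)$ and $\mu(x)=\mathrm E(Y\mid X=x)$. The following two assumptions hold throughout.

**Assumption 2.1.** *$R$ and $Y$ are conditionally independent given $X$, and $\pi^0\ge c$ for some $c>0$.*

**Assumption 2.2.** *The estimate $\widehat\pi$ is computed from $(X_i,R_i)_{i\le n}$ and satisfies $1/\kappa_n\le\widehat\pi\le1$, where $\kappa_n\ge2$ is deterministic.*

Let $k$ be a continuous universal kernel with $k(x,x)\le1$ and reproducing kernel Hilbert space $\mathcal H$. Put $k_x=k(x,\cdot)$. Let $\mathbb P_n$ denote the sample average and $\|\cdot\|_P$ the norm of $L^2(P_X)$. The excess risk under the quadratic loss is
$$\mathcal E(f)=\|f-\mu\|_P^2 .$$
An estimator is *consistent* if its excess risk tends to zero in probability.

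With $W_i=R_i/\widehat\pi(X_i)$, the weighted-complete-case machine is
$$\widehat f=\arg\min_{f\in\mathcal H}\ \lambda_n\|f\|_{\mathcal H}^2+\mathbb P_n\,W\{Y-f(X)\}^2 .$$
Given an outcome estimate $\widehat\mu$, the doubly-robust machine (Liu and Goldberg, 2020, equation (3.13)) is
$$\widehat f^{\rm DR}=\arg\min_{f\in\mathcal H}\ \lambda_n\|f\|_{\mathcal H}^2+\mathbb P_n\{WY+(1-W)\widehat\mu(X)-f(X)\}^2 .$$

For noninteger $s>0$, let $C^s$ be the Hölder space of order $s$ on $[-1,1]$. Set $L_n=\log n/\log\log n$. The letter $C$ denotes a constant that may change from line to line.

## 3. Theoretical results

### 3.1. Conditions

**Condition 3.1.** *$\lambda_n\to0$, $\sqrt n\,\lambda_n\to\infty$, and $\kappa_n=O(\sqrt n)$.*

For the quadratic loss, this includes all tuning sequences allowed in Theorems 4.1 and 4.2 of Liu and Goldberg (2020).

**Condition 3.2.** *The dimension is $\ell=1$, and $k(x,x')=\exp\{-\sigma(x-x')^2\}$ for a fixed $\sigma>0$. The law $P_X$ has a density bounded away from zero and infinity, and $\lambda_n\asymp n^{-a}$ for some $a>0$.*

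**Condition 3.3.** *$\widehat\pi=\min\{\max(\widetilde\pi_n,1/\kappa_n),\,1-1/\kappa_n\}$, where $\sup_x|\widetilde\pi_n(x)-\pi^*(x)|=O_p(n^{-1/2})$. The limit $\pi^*$ has a continuous positive derivative on $[-1,1]$ and vanishes at some $x_0\in(-1,1)$.*

Condition 3.3 applies the truncation suggested by Liu and Goldberg to a working model that crosses zero. We call $A=[-1,x_0]$ the *truncated region*.

### 3.2. The weighted-complete-case machine with a general kernel

**Theorem 3.1.** *Let Condition 3.1 hold, and let $\Delta_n\in(0,1]$.*

*(i) The machine $\widehat f$ is consistent whenever*
$$\lim_{t\to\infty}\limsup_{n\to\infty}\mathrm E\,\mathbb P_n W1\{W>t\}=0. \tag{3.1}$$
*This holds if $\kappa_n$ is bounded. It also holds if $\mathrm E\,\mathbb P_n(\widehat\pi-\pi^0)^2\le\Delta_n$ and $\kappa_n\Delta_n\to0$.*

*(ii) Suppose that $\kappa_n\to\infty$ and $\kappa_n\Delta_n\not\to0$. There are a fixed distribution, with $X$ uniform and $\pi^0\equiv1/2$, and deterministic functions $\widehat\pi$ such that $\widehat f$ is not consistent, although $P_X(\widehat\pi\ne\pi^0)$ is at most $\Delta_n$ and tends to zero.*

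**Remark 3.1.** Taking $\Delta_n=1$ shows that arbitrary working models are safe for $d=0$ and for no $d>0$. If a nonparametric propensity estimate is known only to have mean squared error $n^{-2\alpha}$, then $\kappa_n\asymp n^d$ with $0<d\le1/2$ is safe exactly when $d<2\alpha$. Part (ii) also shows that, for $d>0$, the rate hypothesis on $\widehat\pi$ in Theorem 4.1 of Liu and Goldberg (2020) is insufficient if read at a random point. Their proof uses it uniformly in $x$.

### 3.3. The weighted-complete-case machine with the Gaussian kernel

**Theorem 3.2.** *Let Conditions 3.1 and 3.2 hold, fix $P_X$ and $\pi^0$, and let $s>0$ be noninteger.*

*(i) For every $\mu\in C^s$, we have $\mathcal E(\widehat f)=O_p(\kappa_nL_n^{-2s})$.*

*(ii) Suppose also that Condition 3.3 holds and that $\kappa_n\le(\log n)^K$ for some $K$ and all large $n$. There is $b>0$, not otherwise depending on $(\kappa_n)$, with the following property. For every infinite set of sample sizes, there are a subsequence of it and a fixed $\mu\in C^s$, bounded by one and vanishing outside $A$, such that*
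$$\mathrm P\{\mathcal E(\widehat f)\ge b\,\kappa_nL_n^{-2s}\}\to1$$
*along the subsequence. If $\widehat f$ is clipped to $[-1,1]$, the same holds with the bound $b\min(1,\kappa_nL_n^{-2s})$.*

The error in (ii) is incurred at a positive distance from $A$, where $\mu$ is zero and the weights are bounded.

**Corollary 3.1.** *Under Conditions 3.1 and 3.2, and for noninteger $s$, the machine $\widehat f$ is consistent for all $\mu\in C^s$ and all $\widehat\pi$ if and only if*
$$\kappa_n=o\{(\log n/\log\log n)^{2s}\}.$$
*If $\kappa_n$ is polylogarithmic, the same equivalence holds for each single working model satisfying Condition 3.3.*

*Proof.* Sufficiency follows from Theorem 3.2(i), and the last assertion then follows from (ii). For necessity with general $\kappa_n$, apply (ii) to $\widetilde\pi_n(x)=x$ with $\kappa_n$ replaced, for large $n$, by $\min\{\kappa_n,(\log n)^{2s}\}$. □

We turn to polynomial truncation. Map $A$ affinely onto $[-1,1]$, and let $\zeta$ be the image of $z\in\mathbb C$. Put $\rho(z)=|\zeta+\sqrt{\zeta^2-1}|$, with the root chosen so that $\rho(z)\ge1$. The sets $\{\rho<\rho'\}$, $\rho'>1$, are the Bernstein ellipses of $A$.

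Let $\rho_\mu\in[1,\infty]$ be the supremum of the $\rho'$ for which $\mu$ agrees almost everywhere on $A$ with a function $\widetilde\mu$ analytic in $\{\rho<\rho'\}$. Set $\rho_\mu=1$ if there is no such $\rho'$.

**Theorem 3.3.** *Let Conditions 3.2 and 3.3 hold with $\kappa_n\asymp n^d$. Any $a,d>0$ and any $\mu$ are allowed. There are deterministic functions $f_n$, depending on $\mu$ only through its restriction to $A$, such that $\sup_{[-1,1]}|\widehat f-f_n|\to0$ in probability and the following hold.*

*(i) $f_n\to\widetilde\mu$ uniformly on compact subsets of $\{\rho<\rho_\mu\}$.*

*(ii) If $x\in[-1,1]$ and $\rho(x)>\rho_\mu$, then*
$$\limsup_{n\to\infty}\frac{\log|f_n(x)|}{L_n}=(a+d)\log\frac{\rho(x)}{\rho_\mu}.$$

*(iii) If $\rho(1)>\rho_\mu$, then*
$$\limsup_{n\to\infty}\frac{\log\mathcal E(f_n)}{L_n}=2(a+d)\log\frac{\rho(1)}{\rho_\mu}.$$

*In particular, $\widehat f$ is consistent only if $\rho_\mu\ge\rho(1)$ and $\mu=\widetilde\mu$ almost everywhere on $[-1,1]$. It is consistent if these hold with $\rho_\mu>\rho(1)$.*

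These failures depend on the choice of kernel, as the next result shows.

**Proposition 3.1.** *Let Condition 3.1 hold, with $\ell=1$ and $k(x,x')=e^{-|x-x'|}$. Then $\widehat f$ is consistent for every continuous $\mu$ and every $\widehat\pi$.*

Hence a counterexample valid for all kernels, as in Theorem 3.1(ii), cannot always use a continuous regression function.

### 3.4. The doubly-robust machine

**Proposition 3.2.** *Let Condition 3.1 hold.*

*(i) If $\sup_x|\widehat\mu(x)-\mu(x)|=O_p(n^{-1/2})$ and $\kappa_n^2/(n\lambda_n)\to0$, then $\widehat f^{\rm DR}$ is consistent for every $\widehat\pi$. Such a sequence $\lambda_n$ exists whenever $\kappa_n=o(\sqrt n)$.*

*(ii) If $\kappa_n/\sqrt n\not\to0$, there are a distribution and a $\widehat\pi$ for which $\widehat f^{\rm DR}$ is not consistent, even with $\widehat\mu=\mu$.*

The tuning condition in Theorem 4.2 of Liu and Goldberg (2020) requires $d<1/4$, and that in their Remark 4.2 requires $d<1/3$. Under Condition 3.1, the exact range for a correct outcome model is therefore $d<1/2$.

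## 4. Application to the survey example

Let $X$ be uniform on $[-1,1]$, and let $\pi^0(x)=0.1+0.8\cdot1\{x>0\}$. The least-squares line of $R$ on $X$ converges at rate $n^{-1/2}$ to $\pi^*(x)=1/2+3x/5$. Condition 3.3 thus holds with $A=[-1,-5/6]$, and $\zeta=12x+11$.

Take $\mu(x)=1/(x+2)$. Its pole is at $\zeta=-13$, so
$$\rho_\mu=13+\sqrt{168},\qquad \rho(1)=23+\sqrt{528}.$$
Use any fixed Gaussian kernel, with $\lambda_n\asymp n^{-a}$ and $\kappa_n\asymp n^d$. By Theorem 3.3, the weighted-complete-case machine converges to $\mu$ on $[-1,1/6)$ and is unbounded in probability at every point of $(1/6,1]$. Along a subsequence its excess risk is
$$\exp\Big[\{c_*(a+d)+o_p(1)\}\frac{\log n}{\log\log n}\Big],\qquad c_*=2\log\frac{23+\sqrt{528}}{13+\sqrt{168}}\approx1.14 .$$

If $a<1/2$, the machine that ignores the weights is consistent by Theorem 3.1(i). If also $2d+a<1$, so is the doubly-robust machine with the same wrong weights and a uniformly root-$n$ consistent outcome model.

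## 5. Conclusion and discussion

Under Condition 3.1, the weighted-complete-case machine needs no correct propensity model as long as its weights stay bounded. Once the truncation level vanishes, its tolerance depends on the kernel. For the Gaussian kernel on an interval, finite smoothness gives only polylogarithmic tolerance, and polynomial truncation of a model that crosses zero turns the machine into an analytic extrapolation scheme. In that regime the doubly-robust machine with a correct outcome model can be consistent while the weighted machine has unbounded risk.

The results are asymptotic, and the divergence in Theorem 3.3 is slower than any power of $n$. We have not treated other losses, kernel widths that vary with $n$, or the boundary case $\rho_\mu=\rho(1)$. Nor have we found the exact risk under Condition 3.3 when $\kappa_n$ lies between the polylogarithmic and polynomial ranges.

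## Appendix A: Proofs

We often drop the index $n$ from $\lambda_n$ and $\kappa_n$. We use the classical polynomial inequalities of Jackson, Bernstein and Nikolskii (DeVore and Lorentz, 1993) and basic facts about outer functions (Duren, 1970).

### A.1. A decomposition of the error

Let $w_i\ge R_i$ be weights determined by $(X_j,R_j)_{j\le n}$. Put $S_w=\mathbb P_n\,w\,k_X\otimes k_X$. The weighted fit to responses $z_i$ is
$$T_wz=(S_w+\lambda)^{-1}\mathbb P_n\,wz\,k_X .$$
Let $\Omega_n$ be the event $\|(\mathbb P_n-\mathrm E)R\,k_X\otimes k_X\|\le\lambda$. Chebyshev's inequality in Hilbert–Schmidt norm gives $\mathrm P(\Omega_n^c)\le1/(n\lambda^2)$, which tends to zero under Condition 3.1. The next lemma uses an operator comparison of the kind employed by Ma et al. (2023).

**Lemma A.1.** *On $\Omega_n$, for all $z$ and all $g\in\mathcal H$,*
$$c\|T_wz\|_P^2\le\mathbb P_nwz^2,\qquad c\|T_wg-g\|_P^2\le\lambda\|g\|_{\mathcal H}^2 .$$
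*If, given $(X_j,R_j)_{j\le n}$, the variables $\xi_i$ are independent and centered with $w_i\operatorname{Var}(\xi_i)\le V$, then $\mathrm E\|T_w\xi\|_P^2\le V/(n\lambda)$.*

*Proof.* On $\Omega_n$, every $h\in\mathcal H$ satisfies
$$c\|h\|_P^2\le\mathrm E\,Rh(X)^2\le\langle h,(S_w+\lambda)h\rangle .$$
For $h=T_wz$, the right side equals $\mathbb P_nwzh$ and is at most $\mathbb P_nwz^2$ by Cauchy–Schwarz. For $h=T_wg-g=-\lambda(S_w+\lambda)^{-1}g$, it is at most $\lambda\|g\|_{\mathcal H}^2$. Finally, with $h=(S_w+\lambda)^{-1}k_x$, the conditional variance of $T_w\xi(x)$ is at most $(V/n)\langle h,S_wh\rangle\le V/(n\lambda)$. □

Put $\xi_i=R_i\{Y_i-\mu(X_i)\}$. These variables are conditionally centered by Assumption 2.1. For $g\in\mathcal H$,
$$\widehat f-\mu=T_W\xi+T_W(\mu-g)+(T_Wg-g)+(g-\mu). \tag{A.1}$$
Lemma A.1 therefore gives
$$\mathrm E\{1_{\Omega_n}\mathcal E(\widehat f)\}\le\frac4c\Big\{\frac{\kappa}{n\lambda}+\mathrm E\,\mathbb P_nW(\mu-g)^2+\lambda\|g\|_{\mathcal H}^2+\|g-\mu\|_P^2\Big\}. \tag{A.2}$$
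Under Condition 3.1, $\kappa/(n\lambda)\to0$.

### A.2. Proof of Theorem 3.1

(i) By universality, $\mu$ can be approximated in $L^2(P_X)$ by functions $g\in\mathcal H$ with $\|g\|_\infty\le2$. For such $g$,
$$\mathrm E\,\mathbb P_nW(\mu-g)^2\le t\|\mu-g\|_P^2+9\,\mathrm E\,\mathbb P_nW1\{W>t\}.$$
In (A.2), let $n\to\infty$, then $g\to\mu$, then $t\to\infty$. This proves consistency under (3.1).

Bounded weights satisfy (3.1). Moreover, $W_i>2/c$ implies $|\widehat\pi(X_i)-\pi^0(X_i)|>c/2$. So the mean squared error bound gives $\mathrm E\,\mathbb P_nW1\{W>2/c\}\le4\kappa_n\Delta_n/c^2$.

(ii) We hide the error at a fine scale, an idea familiar from Robins and Ritov (1997). Choose $\delta\in(0,1)$ and an infinite set $\mathcal N$ such that $\kappa_n\Delta_n\ge\delta$ on $\mathcal N$ and $\sum_{n\in\mathcal N}e_n\le1/2$, where $e_n=\delta/\kappa_n$. Fix an everywhere positive $h\in\mathcal H$.

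For $n\in\mathcal N$ and a positive integer $M$, let $E_n$ be the set where the fractional part of $Mx_1$ is less than $e_n$. Then $P_X(E_n)=e_n\le\Delta_n$. As $M\to\infty$ with $n$ fixed, $1_{E_n}/e_n\to1$ weakly in $L^2(P_X)$. The map $v\mapsto\int vh\,k_x\,dP_X$ into $\mathcal H$ is compact. Hence we can choose $M=M_n$ so that
$$\Big\|\int(1_{E_n}/e_n-1)h\,k_x\,dP_X\Big\|_{\mathcal H}+\Big|\int(1_{E_n}/e_n-1)h\,dP_X\Big|\le\frac1n. \tag{A.3}$$

Let $Y=\mu(X)$, where $\mu$ is the indicator of $\bigcup_{n\in\mathcal N}E_n$. For $n\in\mathcal N$, put $\widehat\pi=1/\kappa_n$ on $E_n$ and $\widehat\pi=1/2$ elsewhere. For other $n$, put $\widehat\pi\equiv1/2$.

Along $\mathcal N$,
$$\mathrm E(W\mid X)=1+t_n1_{E_n}(X)/e_n,\qquad t_n=(\kappa_n/2-1)e_n\to\delta/2 .$$
Thus $\mathrm EW\le2$ and $\mathrm EW^2\le2\kappa$. Comparison with $f=0$ gives $\lambda\|\widehat f\|_{\mathcal H}^2=O_p(1)$. The normal equation then gives
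$$\mathbb P_nW(Y-\widehat f)h=\lambda\langle\widehat f,h\rangle_{\mathcal H}=o_p(1).$$
Also $\|(\mathbb P_n-\mathrm E)Wh\,k_X\|_{\mathcal H}\|\widehat f\|_{\mathcal H}=O_p\{\sqrt{\kappa/(n\lambda)}\}=o_p(1)$. Using (A.3) and $\mu=1$ on $E_n$, we obtain
$$\mathbb P_nW\widehat fh=(1+t_n)\int\widehat fh\,dP_X+o_p(1),\qquad \mathbb P_nWYh=\int(\mu+t_n)h\,dP_X+o_p(1).$$
Consequently, in probability along $\mathcal N$,
$$\int(\widehat f-\mu)h\,dP_X\to\frac{\delta}{2+\delta}\int(1-\mu)h\,dP_X>0 .$$
So $\widehat f$ is not consistent. □

### A.3. The Gaussian kernel on an interval

Let $I\subset[-1,1]$ be a closed interval with center $x_I$ and half-length $r>0$. Let $\nu$ be a measure on $I$ with density bounded away from zero and infinity. Define $\rho_I$ as $\rho$ was defined for $A$, and put
$$\beta=\sigma r^2/2,\qquad\delta_j=\beta^j/j!,\qquad V_j=\{e^{-\sigma(x-x_I)^2}F(x):\deg F\le j\}.$$
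Let $(\psi_j)$ be the orthonormal basis of $L^2(\nu)$ obtained from $V_0\subset V_1\subset\cdots$ by Gram–Schmidt.

The functions $\{(2\sigma)^j/j!\}^{1/2}(x-x_I)^je^{-\sigma(x-x_I)^2}$ form an orthonormal basis of $\mathcal H$ (Steinwart and Christmann, 2008, Section 4.4). So elements of $\mathcal H$ are entire functions, and convergence in $\mathcal H$ implies locally uniform convergence in $\mathbb C$.

The operator $S_\nu=\int k_x\otimes k_x\,d\nu$ is injective. Let $\gamma_0\ge\gamma_1\ge\cdots$ be its eigenvalues and $\phi_j$ its eigenfunctions, normalized in $L^2(\nu)$. They form an orthonormal basis of $L^2(\nu)$, and
$$\|f\|_{\mathcal H}^2=\sum_j\langle f,\phi_j\rangle_\nu^2/\gamma_j. \tag{A.4}$$

**Lemma A.2.**

*(a) $\|f\|_{\mathcal H}^2\asymp\sum_j\langle f,\psi_j\rangle_\nu^2/\delta_j$ for $f\in\mathcal H$, and $\gamma_j\asymp\delta_j$.*

*(b) For every $Q\ge1$, $\sum_{i\ne j}|\langle\phi_j,\psi_i\rangle_\nu|\,Q^{|i-j|}\to0$ as $j\to\infty$.*

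*(c) On bounded subsets of $\mathbb C$, $|\phi_j|\le C(j+1)\rho_I^j$. On compact subsets of $\mathbb R\setminus I$, $|\phi_j|\ge\rho_I^j/C$ for all large $j$.*

*(d) For $\epsilon\in(0,1)$ and $\tau>0$, $\sup_{x\in[-1,1]}\|(S_\nu+\tau)^{-1/2}k_x\|_{\mathcal H}^2\le C_\epsilon\tau^{-\epsilon}$.*

*Proof.* (a) Put $y=(x-x_I)/r$ and write $f=e^{-\sigma(x-x_I)^2}F(y)$. In the norm that $\mathcal H$ induces on $F$, the functions $\{(4\beta)^j/j!\}^{1/2}y^j$ are orthonormal.

Let $M_j$ be the monic Legendre polynomial, so that $\|M_j\|_{L^2[-1,1]}\asymp2^{-j}$. For $j=i+2u$, the coefficient of $y^i$ in $M_j$ and the coefficient of $M_i$ in $y^j$ have the respective absolute values
$$\frac{j!}{4^uu!\,i!}\prod_{l=1}^u\frac1{i+u+l-1/2},\qquad\frac{j!}{4^uu!\,i!}\prod_{l=1}^u\frac1{i+l+1/2}.$$
All other coefficients vanish. Multiply both $y^j$ and $M_j$ by $\{(4\beta)^j/j!\}^{1/2}$. Since $(j!/i!)^{1/2}\le\prod_{l=1}^u(i+2l)$, the $(i,i+2u)$ entries of both change-of-basis matrices are then at most $(2\beta)^u/u!$ in absolute value. Both matrices thus have norm at most $e^{2\beta}$ on square-summable sequences.

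It follows that $\|f\|_{\mathcal H}^2\asymp\sum_jb_j^2/\delta_j$, where $b_j$ are the orthonormal Legendre coefficients of $F$. This holds first for polynomial $F$, and then for all $f\in\mathcal H$ by density. Since $\sum_{j\le i}\delta_j^{-1}\asymp\delta_i^{-1}$,
$$\sum_j\frac{b_j^2}{\delta_j}\asymp\sum_j\frac1{\delta_j}\sum_{i\ge j}b_i^2\asymp\sum_j\frac{\operatorname{dist}_\nu(f,V_{j-1})^2}{\delta_j}\asymp\sum_j\frac{\langle f,\psi_j\rangle_\nu^2}{\delta_j},$$
where $V_{-1}=\{0\}$. The min–max principle now gives $\gamma_j\asymp\delta_j$.

(b) Apply (a) to $\phi_j$ and (A.4) to $\psi_i$. For $u=|i-j|\ge1$ and $j\ge1$, this gives
$$\langle\phi_j,\psi_i\rangle_\nu^2\le C\min\Big(\frac{\delta_i}{\delta_j},\frac{\delta_j}{\delta_i}\Big)\le\frac{C\beta^u}{j\,(u-1)!}.$$
Taking square roots and summing proves (b). In particular, $|\langle\phi_j,\psi_j\rangle_\nu|\to1$.

(c) The inequalities of Nikolskii and Bernstein give $|\psi_i|\le C(i+1)\rho_I^i$ on bounded sets. For a weight bounded above and below, Szegő's theorem says that the orthonormal polynomial of degree $i$ has modulus of exact order $\rho_I^i$, uniformly on compact sets disjoint from $I$ (Szegő, 1975, Theorem 12.1.2). Insert these bounds in $\phi_j=\sum_i\langle\phi_j,\psi_i\rangle_\nu\psi_i$, which converges in $\mathcal H$ by (a), and use (b).

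(d) The squared norm equals $\sum_j\gamma_j\phi_j(x)^2/(\gamma_j+\tau)$, which is at most $\tau^{-\epsilon}\sum_j\gamma_j^\epsilon\phi_j(x)^2$. The last sum is bounded by (a) and (c). □

The next lemma removes the sampling error and the error in the fitted weights.

**Lemma A.3.** *Let Condition 3.2 hold. Let $u_n\ge0$ be deterministic functions with $u_n\ge1$ on a fixed interval $I$ and $\sup u_n=n^{o(1)}$. Let $\tau=\tau_n\asymp n^{-a'}$ with $a'>0$. Suppose that $\widehat u_i\ge0$ and $\mathbb P_n|\widehat u-u_n(X)|=O_p(n^{-\eta})$ for some $\eta\in(0,1/2]$. Put $d\nu_n=u_n\pi^0dP_X$. Then the minimizers $\check f$ and $f^\circ$ of*
$$\tau\|f\|_{\mathcal H}^2+\mathbb P_nR\widehat u\,\{Y-f(X)\}^2\qquad\text{and}\qquad\tau\|f\|_{\mathcal H}^2+\|f-\mu\|_{\nu_n}^2$$
*satisfy $\sup_{[-1,1]}|\check f-f^\circ|=O_p(n^{-\eta/2})$.*

*Proof.* Let $S=S_{\nu_n}$, $z_x=(S+\tau)^{-1/2}k_x$ and $M=\sup_x\|z_x\|_{\mathcal H}$. Since $\nu_n$ dominates $1_I\pi^0dP_X$, Lemma A.2(d) gives $M\le n^{o(1)}$. Every $h\in\mathcal H$ satisfies $\|h\|_\infty\le M\|(S+\tau)^{1/2}h\|_{\mathcal H}$. In particular, $\|f^\circ\|_\infty\le M\|\mu\|_{\nu_n}\le n^{o(1)}$.

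The two normal equations give $(\mathrm{Id}+\Xi)(S+\tau)^{1/2}(\check f-f^\circ)=v$, where
$$\Xi=\mathbb P_nR\widehat u\,z_X\otimes z_X-\mathrm E\,Ru_n\,z_X\otimes z_X,$$
$$v=\mathbb P_nR\widehat u\,(Y-f^\circ)z_X-\mathrm E\,Ru_n(Y-f^\circ)z_X .$$
Replacing $\widehat u$ by $u_n$ changes each by $O_p(n^{-\eta+o(1)})$. What remains is a centered average of independent Hilbert space elements of norm at most $n^{o(1)}$, and is $O_p(n^{-1/2+o(1)})$. So $\|\Xi\|\le1/2$ with probability tending to one, and on that event $\|\check f-f^\circ\|_\infty\le2M\|v\|_{\mathcal H}$. □

### A.4. Proof of Theorem 3.2

Apply Section A.3 with $I=[-1,1]$ and $d\nu=\pi^0dP_X$. Put $m=m_n=\max\{j:\delta_j\ge\lambda_n\}$. Stirling's formula gives $m\sim aL_n$.

(i) Apply Jackson's theorem to $e^{\sigma x^2}\mu$. Together with Lemma A.2(a), it gives $g\in V_{\lfloor m/2\rfloor}$ such that
$$\|g-\mu\|_\infty\le Cm^{-s},\qquad\lambda\|g\|_{\mathcal H}^2\le C\delta_m/\delta_{\lfloor m/2\rfloor}=O(m^{-l})\ \text{ for every }l. \tag{A.5}$$
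Now use (A.2) and $W\le\kappa$.

(ii) Let $u_n$ be the reciprocal of the truncation of $\pi^*$ to $[1/\kappa,1-1/\kappa]$. It is nonincreasing, lies in $[1,\kappa]$, and equals $\kappa$ on $A$. Fix a closed interval $B\subset(x_0,1)$ of positive length. On $B$ we have $u_n\le C$.

Put $d\nu_n=u_n\,d\nu$, and let $Tg$ minimize $\lambda\|f\|_{\mathcal H}^2+\|f-g\|_{\nu_n}^2$. The map $T$ is a linear contraction of $L^2(\nu_n)$. Since $\sup|1/\widehat\pi-u_n|=O_p(\kappa^2n^{-1/2})$, Lemma A.3 gives
$$\|\widehat f-T\mu\|_\infty=O_p(n^{-1/8}). \tag{A.6}$$
We shall construct a function supported in $A$, of size $\kappa^{-1/2}$, whose image under $T$ has constant size on part of $B$.

*Step 1: $T$ has a sharp cutoff.* Fix an integer $t\ge2K+1$. For large $n$, $\kappa\le m^{2K}$. If $g\in V_{m-1}$, Lemma A.2(a) gives
$$\|Tg-g\|_{\nu_n}^2\le\lambda\|g\|_{\mathcal H}^2\le C\frac{\delta_m}{\delta_{m-1}}\|g\|_\nu^2\le\frac Cm\|g\|_{\nu_n}^2. \tag{A.7}$$
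If instead $g$ is orthogonal to $V_{m+t}$ in $L^2(\nu_n)$, then $h=Tg$ satisfies
$$\|h\|_{\nu_n}^2+\lambda\|h\|_{\mathcal H}^2=\langle g,h\rangle_{\nu_n}\le\|g\|_{\nu_n}\operatorname{dist}_{\nu_n}(h,V_{m+t})\le C\|g\|_{\nu_n}(\kappa\delta_{m+t+1})^{1/2}\|h\|_{\mathcal H}.$$
Since $\delta_{m+t+1}\le Cm^{-t}\delta_{m+1}\le Cm^{-t}\lambda$, this yields
$$\|Tg\|_{\nu_n}^2\le C\kappa m^{-t}\|g\|_{\nu_n}^2\le\frac Cm\|g\|_{\nu_n}^2. \tag{A.8}$$

*Step 2: a polynomial that cancels the weight.* Write $x=\cos\theta$ and $\omega=e^{\mathrm i\theta}$. Integrals, measures and the norm $\|\cdot\|_2$ on the unit circle refer to normalized arc length. For $f=e^{-\sigma x^2}F$,
$$\|f\|_{\nu_n}^2=\int F(\cos\theta)^2\,v_0(\theta)\,u_n(\cos\theta),$$
where $v_0$ is a fixed even function with $v_0\asymp|\sin\theta|$.

Let $D_0$ and $D_n$ be the outer functions, positive at the origin, with $|D_0|^2=v_0$ and $|D_n|^2=u_n(\cos\theta)$. They are bounded and have real Taylor coefficients. Put $D=D_0D_n$. We claim that for each fixed $\epsilon\in(0,1/3)$ and all large $n$ there is a real polynomial $q$ such that, on the circle,
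$$\deg q\le m-1,\qquad\|qD-1\|_2\le3\epsilon,\qquad|q|^2\le C_\epsilon/u_n. \tag{A.9}$$

Polynomial multiples of an outer function are dense in the Hardy space $H^2$. So there is a fixed real polynomial $q_0$ with $\|q_0D_0-1\|_2\le\epsilon$.

To treat $D_n$, let $G(\theta)=\log u_n(\cos\theta)$. It is even, monotone on each half-circle, and satisfies $0\le G\le\log\kappa=O(\log m)$. Put $h=m^{-1/8}$, $N=\lceil m^{1/4}\rceil$ and
$$G^+(\theta)=\sup_{|\theta'-\theta|\le h}G(\theta').$$
Monotonicity gives $\int(G^+-G)\le Ch\log\kappa$. The Fejér kernel of degree $N$ has mass at most $C/(Nh)$ outside $[-h,h]$. Hence adding $C\log\kappa/(Nh)$ to the Fejér mean of $G^+$ gives an even trigonometric polynomial $U$ of degree at most $N$ with
$$U\ge G,\qquad\int(U-G)\to0 .$$

Write $U=2\operatorname{Re}\Lambda$, where $\Lambda$ is a real polynomial of degree at most $N$ whose coefficients are $O(\log m)$. The function $e^{-\Lambda}D_n$ has modulus at most one. Its value at the origin is $\exp\{-\frac12\int(U-G)\}$, which tends to one. Therefore $\|e^{-\Lambda}D_n-1\|_2\to0$.

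On $|z|=1+1/N$ we have $|\Lambda|\le CN\log m$. By Cauchy's estimates, the Taylor polynomial $q_n$ of $e^{-\Lambda}$ of degree $\lfloor m/2\rfloor$ has error at most
$$N\,e^{CN\log m}(1+1/N)^{-\lfloor m/2\rfloor}=o(1/\kappa)$$
on the unit circle. Thus $|q_nD_n|\le2$ and $\|q_nD_n-1\|_2\to0$. The product $q=q_0q_n$ satisfies (A.9).

*Step 3: a function that straddles the cutoff.* Fix a nonzero real $C^\infty$ function $\chi$, compactly supported in the interior of $A$, such that the Fourier coefficients of $\chi(\cos\theta)$ vanish at all frequencies in $[-t,t]$. This imposes only finitely many linear constraints. Let $\chi_+$ be the part with frequencies above $t$, and let $\chi_-=\overline{\chi_+}$. For $j\in\{m,m+1\}$ put
$$F_\pm=\operatorname{Re}(\omega^j\,\overline q\,\chi_\pm),\qquad F=F_-+F_+=\chi(\cos\theta)\operatorname{Re}(\omega^j\overline q).$$
These functions are even in $\theta$ and hence are functions of $x$. Let $f_\pm$ and $f$ be their products with $e^{-\sigma x^2}$. By (A.9), they are bounded in $L^2(\nu_n)$.

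Discarding the frequencies of $\chi_-$ below $-m$ changes $f_-$ by $o(1)$ in $L^2(\nu_n)$. After this change, all frequencies of $\omega^j\overline q\chi_-$ lie in $[-(m-1),m-1]$, so the modified $f_-$ belongs to $V_{m-1}$. By (A.7), $\|Tf_--f_-\|_{\nu_n}=o(1)$.

Replacing $\overline q$ by $1/\overline D$ changes $f_+$ by at most $3\epsilon\|\chi_+\|_\infty$ in $L^2(\nu_n)$. The modified $f_+$ is orthogonal to $V_{m+t}$, because
$$|D|^2\,\omega^j\chi_+/\overline D=\omega^j\chi_+D$$
has only frequencies above $m+t$. By (A.8) and the previous paragraph,
$$\|Tf-f_-\|_{\nu_n}\le3\epsilon\|\chi_+\|_\infty+o(1). \tag{A.10}$$

*Step 4: the image is large on $B$.* A nonzero $H^2$ function cannot vanish on an arc. So there is a closed arc $J$ of the upper half-circle, of positive measure and with $\cos J\subset B$, on which $|\chi_-|\ge c_1>0$. Neither $J$ nor $c_1$ depends on $\epsilon$.

By (A.9), $|qD|\ge1/2$ outside a set of measure $36\epsilon^2$. For every complex $z$,
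$$(\operatorname{Re}z)^2+(\operatorname{Re}\omega z)^2\ge(1-|\cos\theta|)\,|z|^2 .$$
Apply this with $z=\omega^m\overline q\chi_-|D|$. For small $\epsilon$, one of the two choices of $j$ gives $|F_-||D|\ge2c_2$ on at least a third of $J$, where $c_2>0$ does not depend on $\epsilon$. We use this $j$.

Now fix $\epsilon$ so small that, by (A.10) and Chebyshev's inequality, the set where $|e^{\sigma x^2}Tf-F_-||D|>c_2$ has measure at most $|J|/6$ for large $n$. Since $|D|\le C$ on $J$, there is $c_3>0$ such that $|Tf|\ge c_3$ on a subset of $B$ of length at least $c_3$.

Put $g_n=\sqrt\kappa\,m^{-s}f$. The factor $\operatorname{Re}(\omega^j\overline q)$ is a polynomial in $x$ of degree at most $m+1$. By (A.9), it is bounded by $C/\sqrt\kappa$ on $A$. Bernstein's inequality for derivatives in the interior of $A$ gives
$$\|g_n^{(l)}\|_\infty\le C_l\,m_n^{l-s}\qquad(l\ge0). \tag{A.11}$$
Moreover,
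$$|Tg_n|\ge c_3\sqrt{\kappa_n}\,m_n^{-s}\quad\text{on a subset of }B\text{ of length at least }c_3. \tag{A.12}$$

*Step 5: a single regression function.* From the given set of sample sizes choose $n_1<n_2<\cdots$ with $m_{n_{i+1}}\ge2m_{n_i}$. Put $\mu=c_0\sum_ig_{n_i}$, where the constant $c_0>0$ is small enough to make $|\mu|\le1$. By (A.11), an increment of the derivative of order $\lfloor s\rfloor$ over a distance $y$ is at most
$$C\sum_im_{n_i}^{\lfloor s\rfloor-s}\min(1,m_{n_i}y)\le Cy^{s-\lfloor s\rfloor}.$$
So $\mu\in C^s$, and $\mu$ vanishes outside $A$.

We choose the $n_i$ inductively so that the other summands are negligible at $n=n_i$. The earlier summands add up to a fixed $C^\infty$ function $g$ that vanishes on $B$. By (A.5) with arbitrarily high smoothness, $\|Tg-g\|_{\nu_n}\le m_n^{-s}/i$ once $n_i$ is large enough. The later summands, and hence their image under $T$, have $L^2(\nu_n)$ norm at most $C\sqrt{\kappa_n}\,m_{n_{i+1}}^{-s}$. This is at most $m_n^{-s}/i$ once $n_{i+1}$ is large enough.

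Thus $\|T\mu-c_0Tg_n\|_{L^2(B)}=o(m_n^{-s})$ along $(n_i)$. Combine this with (A.12) and (A.6). With probability tending to one, $|\widehat f|\ge\frac12c_0c_3\sqrt{\kappa_n}\,m_n^{-s}$ on a subset of $B$ of length at least $c_3/2$. Since $\mu=0$ on $B$, both lower bounds follow. The constants depend on $(\kappa_n)$ only through $K$. □

### A.5. Proof of Theorem 3.3

*Step 1: reduction to the truncated region.* Divide the objective by $\kappa$. The regularization becomes $\tau_n=\lambda_n/\kappa_n\asymp n^{-(a+d)}$, and the weights become $\widehat u=1/(\kappa\widehat\pi)\in(0,1]$.

Put $\eta=\min(d/2,1/4)$. By Condition 3.3, with probability tending to one,
$$\widehat u=1\ \text{ for }x\le x_0-n^{-\eta},\qquad\widehat u\le Cn^{\eta-d}\le Cn^{-\eta}\ \text{ for }x\ge x_0+n^{-\eta}.$$
Hence $\mathbb P_n|\widehat u-1_A|=O_p(n^{-\eta})$.

Apply Section A.3 with $I=A$ and $d\nu=1_A\pi^0dP_X$. Lemma A.3 gives $\|\widehat f-f_n\|_\infty\to0$ in probability, where
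$$f_n=\sum_j\frac{\gamma_j}{\gamma_j+\tau_n}\,\mu_j\phi_j,\qquad\mu_j=\langle\mu,\phi_j\rangle_\nu. \tag{A.13}$$

*Step 2: the coefficients.* We show that
$$\limsup_j|\mu_j|^{1/j}=1/\rho_\mu. \tag{A.14}$$
The left side is at most one. Let $1<\rho'<\rho_\mu$. Bernstein's approximation theorem, applied to $e^{\sigma(x-x_A)^2}\widetilde\mu$, gives $|\langle\mu,\psi_i\rangle_\nu|\le C(\rho')^{-i}$. Lemma A.2(b) then gives $|\mu_j|\le C(\rho')^{-j}$.

Conversely, suppose that $|\mu_j|\le C(\rho')^{-j}$ for some $\rho'>1$. By Lemma A.2(c), $\sum_j\mu_j\phi_j$ converges absolutely and locally uniformly in $\{\rho<\rho'\}$. Its sum is analytic and equals $\mu$ almost everywhere on $A$, so $\rho_\mu\ge\rho'$. This proves (A.14). Dominated convergence in (A.13) proves (i).

*Step 3: upper bound on the growth.* For (ii), let $\|g\|_*=|g(x)|$ and $\varrho=\rho(x)/\rho_\mu$. For (iii), let $\|g\|_*=\|g\|_P$ and $\varrho=\rho(1)/\rho_\mu$. Put $v_j=\mu_j\phi_j$. In both cases, (A.14) and Lemma A.2(c) give
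$$\limsup_j\|v_j\|_*^{1/j}=\varrho>1 .$$

Let $m_n=\max\{j:\delta_j\ge\tau_n\}$, so that $m_n\sim(a+d)L_n$. Since $\mu$ is bounded, it suffices to prove
$$\limsup_n m_n^{-1}\log\|f_n\|_*=\log\varrho. \tag{A.15}$$
For every $\varrho_1>\varrho$,
$$\|f_n\|_*\le C\sum_j\varrho_1^j\min(1,\delta_j/\tau_n)\le C\varrho_1^{m_n}.$$
This gives the upper bound in (A.15).

*Step 4: lower bound on the growth.* Since $\tau_n\asymp n^{-(a+d)}$, for each large $j$ we can choose $n(j)$ with $\tau_{n(j)}\asymp(\delta_j\delta_{j+1})^{1/2}$. Then $m_{n(j)}=j$ for large $j$. The difference
$$e_{ji}=\frac{\gamma_i}{\gamma_i+\tau_{n(j)}}-1\{i\le j\}$$
has absolute value at most $Cj^{-1/2}\delta_j/\delta_i$ for $i\le j$, and at most $Cj^{-1/2}\delta_i/\delta_{j+1}$ for $i>j$. Since $\delta_{i+u}/\delta_i\le\beta^u/u!$, for every fixed $Q\ge1$,
$$\sum_i|e_{ji}|\,Q^{|i-j|}=O(j^{-1/2}). \tag{A.16}$$

Fix $1<\varrho_2<\varrho$. The sequence $b_i=\|v_i\|_*\varrho_2^{-i}$ is unbounded, and $b_iQ^{-i}\to0$ for some $Q>1$. Given $l$ with $b_l>0$, let $j$ maximize $b_iQ^{-|i-l|}$ over $i$. Then $b_j\ge b_l$, and $b_i\le Q^{|i-j|}b_j$ for all $i$. Letting $b_l\to\infty$ produces infinitely many $j$ such that
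$$\|v_j\|_*\ge\varrho_2^j,\qquad\|v_i\|_*\le(Q\varrho_2)^{|i-j|}\|v_j\|_*\quad\text{for all }i.$$
Along these $j$, (A.16) gives
$$\|f_{n(j)}-f_{n(j-1)}-v_j\|_*=o(\|v_j\|_*).$$
So for large such $j$, one of $\|f_{n(j)}\|_*$ and $\|f_{n(j-1)}\|_*$ is at least $\varrho_2^j/3$. Letting $\varrho_2\uparrow\varrho$ proves (A.15), and hence (ii) and (iii).

Finally, consistency and (iii) force $\rho_\mu\ge\rho(1)$. Part (i) then gives $f_n\to\widetilde\mu$ on $[-1,1)$, so $\mu=\widetilde\mu$ almost everywhere. If $\rho_\mu>\rho(1)$, the convergence is uniform on $[-1,1]$, which gives the converse. □

### A.6. Proof of Proposition 3.1

For the Laplace kernel,
$$2\|f\|_{\mathcal H}^2=\int_{-1}^1(f'^2+f^2)\,dx+f(-1)^2+f(1)^2 ,$$
so $f$ and $|f|$ have the same norm. Let $\nu$ be a finite positive measure. The function $(S_W+\lambda)^{-1}\int k_x\,d\nu$ is the unique minimizer of
$$\mathbb P_nWf^2+\lambda\|f\|_{\mathcal H}^2-2\int f\,d\nu .$$
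Replacing $f$ by $|f|$ does not increase this expression, so the minimizer is nonnegative. Hence $T_W$ preserves positivity.

Since $1=\frac12(\int_{-1}^1k_x\,dx+k_{-1}+k_1)$, we also have $T_W1=1-\lambda(S_W+\lambda)^{-1}1\le1$. Therefore $\|T_W(\mu-g)\|_\infty\le\|\mu-g\|_\infty$. By (A.1) and Lemma A.1,
$$\|\widehat f-\mu\|_P\le2\|\mu-g\|_\infty+o_p(1)$$
for each fixed $g\in\mathcal H$. Universality completes the proof. □

### A.7. Proof of Proposition 3.2

(i) We have $\widehat f^{\rm DR}=T_1\{\mu+W\xi+(1-W)(\widehat\mu-\mu)\}$, where $T_1$ is the fit with unit weights. Lemma A.1 and the density of $\mathcal H$ in $L^2(P_X)$ give $\|T_1\mu-\mu\|_P=o_p(1)$. The same lemma bounds the squared norms of the other two terms by $O_p\{\kappa^2/(n\lambda)\}$ and $O_p(\kappa^2/n)$. If $\kappa=o(\sqrt n)$, one may take $\lambda=\max(\kappa/\sqrt n,n^{-1/4})$.

(ii) Let $X$ be uniform, let $\pi^0\equiv1/2$, and let $Y$ be a fair sign independent of $(X,R)$. Take $\widehat\mu=\mu=0$ and $\widehat\pi\equiv1/\kappa$. Then
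$$(S_1+\lambda)\widehat f^{\rm DR}=\kappa\,\mathbb P_nRY\,k_X,\qquad\|\widehat f^{\rm DR}\|_{\mathcal H}=O_p\{\kappa/(\sqrt n\,\lambda)\}.$$
Let $h$ be an eigenfunction of $S=\mathrm E\,k_X\otimes k_X$ with eigenvalue $\gamma>0$. Take inner products with $h$ and use $\|S_1-S\|=O_p(n^{-1/2})$ to obtain
$$(1+\lambda/\gamma)\int\widehat f^{\rm DR}h\,dP_X=\kappa\,\mathbb P_nRYh+O_p\{\kappa/(n\lambda)\}.$$
The remainder tends to zero, and $\sqrt n\,\mathbb P_nRYh$ has a nondegenerate normal limit. Along a subsequence on which $\kappa/\sqrt n$ is bounded below, the left side therefore does not tend to zero in probability. □
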